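# Boolean Games: Inferring Goals on Expander Networks Using Queries Without Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

A PRINCIPAL can learn the goals in a Boolean game by inhibiting agents, taxing variables and observing pure Nash equilibria. The known algorithms avoid queries that have no equilibrium. We show that such queries can give an exponential speedup. Suppose that each of $n$ agents controls one variable, that the dependency network is a locally almost tree-like expander, and that the agents' behavior is noticeably responsive, nonlinear and non-monotone. Suppose also that the goals have circuits of size $s$, and that $n$ exceeds a fixed polynomial in $s$. Then a randomized polynomial-time PRINCIPAL infers all the goals, up to strategic equivalence, with $\mathrm{poly}(s,\log n)$ queries. For goals with $k$ inputs, algorithms that avoid queries without equilibria need $\Omega(2^k)$ queries. Dropping any one of the three assumptions on behavior also makes exponentially many queries necessary.

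## 1 Introduction

In a Boolean game [Harrenstein *et al.*, 2001], agents choose the values of Boolean variables. Each agent wants its goal to be true and, subject to that, wants to pay as little as possible. An outside PRINCIPAL can steer the agents with taxes [Wooldridge *et al.*, 2013], but choosing good taxes requires knowledge of the goals.

Adiga *et al.* [2020] asked how many *taxation queries* are needed to obtain this knowledge. A query inhibits some agents and sets taxes. The response is a pure Nash equilibrium (NE) or the message "No equilibrium". Their algorithms issue only queries that are sure to have an NE, and treat each one as a batch of membership queries. This is efficient for threshold and symmetric goals. For general goals with $k$ inputs it takes exponentially many queries, even when the goals have size $O(k)$.

An equilibrium carries information about one assignment, whereas "No equilibrium" carries information about all of them. We exploit this by turning the agents who are not being studied into the wires and gates of a circuit. The circuit destroys every equilibrium in which the agent being studied behaves as the PRINCIPAL predicts. The response then either confirms the prediction on all inputs or supplies a counterexample. The main task is to build such circuits in a network that we did not design, from agents whose goals are also unknown.

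### 1.1 Summary of Results

Throughout, each agent controls one variable. The positive results assume an *admissible* network (Definition 1) and *rich* goals (Definition 3). A parameter $\delta$ measures how robustly these assumptions hold.

**Taxation queries as satisfiability tests.** After a short calibration, one $\{0,1\}$-taxation query decides the satisfiability of any circuit of size up to $n/\mathrm{poly}(k,\log n,1/\delta)$, where $k$ bounds the degrees. The circuit may contain gates that compute the unknown behavior of well-separated agents (Section 3).

**Inference of goals given by circuits.** If the goals have size $s$ and $n\ge (s/\delta)^{C}$ for an absolute constant $C$, then all of them can be inferred, up to strategic equivalence, with $\mathrm{poly}(s,\log n,1/\delta)$ queries in randomized polynomial time. Equilibria may be chosen adversarially, and agents need not report whether they achieved their goals (Section 4).

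**Games that meet the assumptions.** For $k$ between a large multiple of $\log n$ and a small power of $n$, almost every $k$-regular network is admissible, and arbitrary goals become rich after a slight random perturbation (Section 5).

**Lower bounds.** On $k$-regular networks, inferring rich goals without receiving "No equilibrium" takes $2^k/3$ queries. None of the three parts of richness can be dropped, and neither can the qualification "up to strategic equivalence" (Section 6).

These results concern the power of the query model. As in [Adiga *et al.*, 2020], the agents are assumed to find an NE whenever one exists, although this is NP-hard in general. Our polynomials have large degree.

### 1.2 Related Work

The closest work is [Adiga *et al.*, 2020]. Its bound is $\chi q^*$, where $\chi$ is the chromatic number of the goal overlap graph and $q^*$ is the cost of learning one goal. It asks for other inferable classes, for lower bounds, and for further results on inference without reports. Related query problems arise for dynamical systems [Adiga *et al.*, 2022] and genetic networks [Akutsu *et al.*, 2003]. Zhang *et al.* [2025] learn a game by paying no-regret agents, in a number of rounds polynomial in the number of action profiles.

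We use the learning algorithm of Bshouty *et al.* [1996] as a black box. Encoding logic in a game is standard in hardness proofs [Gottlob *et al.*, 2005], where one is free to design the game. Our conditions on behavior echo the completeness criterion of Post [1941]. Routing by random walks and the local lemma follows Broder *et al.* [1999]; see Girão and Hurley [2024] for induced embeddings in expanders. Condition (N2) below is the tangle-free condition of Bordenave [2020], and Lemma 3 is a signed Cheeger argument in the spirit of Trevisan [2012]. Our lower bounds hide one exceptional input, as in [Angluin, 1988].

## 2 Definitions and Preliminaries

**Components of a Boolean game.** The set of agents is $V=\{1,\dots,n\}$. Agent $i$ controls $x_i$, and we identify agents with their variables. The goal $\gamma_i$ is a function of a known set $\Gamma_i$ that contains $i$. The other members of $\Gamma_i$ are the *inputs* of $i$. We write $\gamma_i(x_i,z)$, where $z$ assigns values to the inputs. The *size* of a circuit counts its inputs, gates and connections. A goal has size $s$ if some AND/NOT circuit of size at most $s$ computes it.

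**Taxation queries and Nash equilibrium.** A $\{0,1\}$-taxation query specifies a set of inhibited agents and a tax-free value $c_i$ for each variable. The other value costs 1. An inhibited agent plays $c_i$. An uninhibited agent pays the tax only when this changes its goal from false to true. Accordingly, its *response function* is

$$\beta_i^c(z)=\begin{cases}1-c&\text{if }\gamma_i(c,z)=0\text{ and }\gamma_i(1-c,z)=1,\\ c&\text{otherwise.}\end{cases}$$

An assignment that gives each agent $i$ the inputs $z_i$ is an NE exactly when

$$x_i=c_i\ \text{ for inhibited } i,\qquad x_i=\beta_i^{c_i}(z_i)\ \text{ for uninhibited } i. \tag{1}$$

**Response to a taxation query.** The response is an arbitrary NE, or "No equilibrium" if there is none. In the original model, uninhibited agents also report whether they achieved their goals. Our algorithm ignores these reports, and our lower bounds allow them.

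**Example 1.** Suppose that each input $u$ of agent 1 has its own partner $u'$, and both have the goal $x_u\leftrightarrow x_{u'}$. Each pair can settle on either value. Two further agents have the goals $\gamma_2=(x_2\leftrightarrow(\neg x_3\wedge\neg x_1))$ and $\gamma_3=(x_3\leftrightarrow x_2)$. They can settle only if $x_1=1$. With nobody inhibited and $c_1=0$, an NE exists if and only if $\beta_1^0(z)=1$ for some $z$. Thus one query searches all inputs. □

**Statement of the Goal Inference Problem.** The *effective goal* of agent $i$ is

$$\hat\gamma_i(x,z)=\gamma_i(x,z)\vee\neg\gamma_i(1-x,z).$$

It agrees with $\gamma_i$ at every $z$ where the agent can achieve its goal. Moreover, $\hat\gamma_i(c,z)=1$ if and only if $\beta_i^c(z)=c$, and $\hat\gamma_i$ has the same response functions as $\gamma_i$. Inference *up to strategic equivalence* means finding a circuit for every $\hat\gamma_i$. These circuits determine the equilibria of every query.

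### 2.1 Additional Definitions

The *network* has an arc $u\to i$ whenever $u$ is an input of $i$. Distances, balls and cycles ignore directions, and two opposite arcs form a cycle of length 2. A digraph is *$d$-regular* if all its in-degrees and out-degrees equal $d$.

Fix $0<\delta\le 1/2$ and integers $4\le d\le k\le d^2$. Put $L=\lceil512\,\delta^{-4}\ln(4n)\rceil$, let $\rho$ be the least integer with $d^\rho\ge10^5k^3L^2$, and set

$$r=3\rho,\qquad \varepsilon=2d^{-\rho},\qquad K=k+2,\qquad B=(2k)^{3r+1}.$$

We have $\rho\ge4$ and $2k\le d^3$, so $B\le d^{28\rho}=(k\log n/\delta)^{O(1)}$.

**Definition 1 (Admissible network).** *A network is admissible if its in-degrees and out-degrees are at most $k$ and the following hold.*

- **(N1)** *It has a known $d$-regular spanning subgraph, the **backbone**, in which at least $\delta d|S|$ arcs leave every set $S$ of at most $n/2$ agents.*
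- **(N2)** *Every ball of radius $r$ in the network induces at most one cycle.*

A $k$-regular network may serve as its own backbone.

**Definition 2 (Relays and gates).** *A **context** for agent $i$ is a pair $(c,z)$. It is a **relay of sign** $\sigma$ for the arc $u\to i$ if $\beta_i^c$ equals $x_u\oplus\sigma$ when the inputs other than $u$ are fixed as in $z$. It is a **gate** if, for two inputs $u,v$ and some bits $\sigma_0,\sigma_1,\sigma_2$, fixing the other inputs as in $z$ gives*

$$\big((x_u\oplus\sigma_1)\wedge(x_v\oplus\sigma_2)\big)\oplus\sigma_0. \tag{2}$$

For each agent $i$, fix a distribution $\mu_i$ on $z$ that the PRINCIPAL can sample efficiently, such as the uniform one. A sign of an arc entering $i$ is *noticeable* if, with probability at least $\delta$ over $z\sim\mu_i$, some $(c,z)$ is a relay of that sign. A *noticeable gate* is defined in the same way.

**Definition 3 (Rich goals).** *The goals are $\delta$-rich if the following hold.*

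- **(R1) Responsiveness.** *Every backbone arc has a noticeable sign.*
- **(R2) Nonlinearity.** *At least $\delta n$ agents have a noticeable gate.*
- **(R3) Non-monotonicity.** *For every $\ell:V\to\{0,1\}$, at least $\delta dn$ backbone arcs $u\to v$ have a noticeable sign different from $\ell(u)\oplus\ell(v)$.*

Condition (R3) says that negating some variables cannot make nearly all responses increasing. It holds if every backbone arc has both signs noticeable.

**A Preliminary Lemma.** A *record* is a list of verified relays and gates. It is *complete* if it has a relay for every noticeable sign and a gate for every agent with a noticeable gate.

**Lemma 1. (Calibration)** *With $O(k^4\delta^{-1}\log n)$ queries, the PRINCIPAL obtains a record that is complete with probability at least $1-1/(2n)$.*

**Proof.** We use the coloring method of Adiga *et al.* [2020]. Each $\Gamma_i$ meets at most $K^2$ of the sets $\Gamma_j$, including itself. So the agents split greedily into $K^2$ classes, within each of which these sets are disjoint. If only one class is uninhibited, a query evaluates $\beta_i^c(z)$ at a context of our choice for every $i$ in that class.

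Draw $\lceil\delta^{-1}\ln(6kn^2)\rceil$ samples from each $\mu_i$, and evaluate both response functions within Hamming distance 2 of each sample. There are at most $3kn$ noticeable items, and each is missed with probability at most $1/(6kn^2)$. ■

## 3 Existence of Equilibria as a Satisfiability Test

In this section the network is admissible, the goals are $\delta$-rich, and the PRINCIPAL holds a complete record.

For each agent $i$, fix a breadth-first tree $T_i$ of the ball of radius $r$ around $i$, chosen to contain all arcs entering $i$. By (N2), at most one arc of the ball lies outside $T_i$. Call its endpoints *bad* for $i$. An input of $i$ that is bad for $i$ is *pinned*. There are at most two pinned inputs, and each lies on a cycle of length at most 4.

A *branch* of $i$ is a function obtained from $\beta_i^0$ or $\beta_i^1$ by fixing the pinned inputs. An agent has at most eight branches, and they determine its effective goal. A set of agents is *scattered* if its pairwise distances exceed $3r$. Note that a ball of radius $3r$ has at most $B$ agents.

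**Theorem 1.** *Under the assumptions of this section, the following holds for an absolute constant $C_0$. Let $W$ be scattered, and let $f_i$ be a branch of each $i\in W$. Let $\Psi$ be a circuit of size at most $\delta n/(C_0B)$, made of AND gates, NOT gates and at most one $f_i$-gate for each $i\in W$.*

*Without knowing the functions $f_i$, the PRINCIPAL can construct in expected polynomial time a $\{0,1\}$-taxation query whose equilibria correspond one-to-one to the satisfying inputs of $\Psi$. Each equilibrium reveals the corresponding input and the values of all gates.*

**Random walks on the backbone.** The proof needs two lemmas. A *forward walk* repeatedly follows a uniformly random outgoing backbone arc. A *backward walk* does the same with incoming arcs.

**Lemma 2. (Spreading)** *Run a forward or backward walk for $t\ge\rho$ steps from any agent. It ends at any given agent with probability at most $\varepsilon$. For $j\le\rho+1$, it ends on a cycle of the network of length at most $j$ with probability at most $j\varepsilon$. At most $4\varepsilon n$ agents lie on cycles of length at most 4.*

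**Proof.** Condition on the position $u$ at time $t-\rho$. The ball of radius $r$ around $u$ has at most one cycle, so two of its agents are joined by at most two paths in it. A directed walk in this ball is a directed path with some full turns of the cycle inserted, and it is determined by that path and its length. Hence at most two of the $d^\rho$ continuations end at a given agent.

A cycle of length at most $\rho+1$ that the walk can reach lies inside the ball, so there is at most one such cycle. This gives the second claim. For the third, start at a uniformly random agent; the endpoint is then uniform. ■

Next, define a Markov chain $P$ on $V\times\{0,1\}$. From $(u,b)$, choose a uniform backbone arc $u\to v$ and a uniform recorded sign $\sigma$ of that arc, and move to $(v,b\oplus\sigma)$. This is well defined by (R1), and $P$ is doubly stochastic. It projects to a forward walk, and its reversal projects to a backward walk. Let $Q=(I+P)/2$ be its lazy version.

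**Lemma 3. (Mixing with signs)** *For $t\ge L$, every entry of $Q^t$ lies between $1/(4n)$ and $3/(4n)$.*

**Proof.** Let $S$ be a nonempty set of at most $n$ states. We first show that the flow $\sum_{a\in S,b\notin S}P(a,b)$ is at least $\phi|S|$, where $\phi=\delta^2/8$. Let $V_j$ be the set of agents with exactly $j$ states in $S$. Since $|S|\le n$, we have $|V_2|\le|V_0|$.

Suppose that $|V_1|\le(1-\delta/4)n$. Then $|V_0|\ge\delta n/8\ge\delta|S|/8$ and $|V_1\cup V_2|\ge|S|/2$. In a regular digraph, equally many arcs cross a cut in each direction. By (N1), at least $\delta^2d|S|/8$ backbone arcs go from $V_1\cup V_2$ to $V_0$. Each contributes at least $1/d$ to the flow.

Otherwise, at most $\delta dn/2$ backbone arcs touch $V\setminus V_1$. For $u\in V_1$, define $\ell(u)$ by $(u,\ell(u))\in S$, and extend $\ell$ arbitrarily. By (R3), at least $\delta dn/2$ backbone arcs $u\to v$ inside $V_1$ have a recorded sign different from $\ell(u)\oplus\ell(v)$. Each contributes at least $1/(2d)$, so the flow is at least $\delta n/4\ge\phi|S|$.

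The symmetric chain $(P+P^{\mathsf T})/2$ has the same flows. By Cheeger's inequality [Sinclair and Jerrum, 1989], its second eigenvalue is at most $1-\phi^2/2$. For a vector $y$ orthogonal to the constants,

$$\|Qy\|^2=\tfrac14\big(\|y\|^2+\|Py\|^2+2\langle y,Py\rangle\big)\le(1-\phi^2/4)\|y\|^2 .$$

So every entry of $Q^t$ is within $e^{-\phi^2t/8}\le1/(4n)$ of $1/(2n)$. ■

**Proof of Theorem 1.**

*Step 1: Equations.* We rewrite $\Psi$ as a system with one equation for each Boolean unknown. An *ordinary* equation sets its unknown to a conjunction of one or two literals. The equation for an $f_i$-gate sets its unknown to $f_i$ applied to literals.

Each input of $\Psi$ gets the equation $y=y$, each AND gate gets its defining equation, and NOT gates are absorbed into literals. We add the equation $y=\neg y\wedge\neg o$, where $y$ is new and $o$ is the output literal. It has one solution when $o=1$ and none when $o=0$. Using trees of copying equations, we arrange that each unknown occurs at most twice on right-hand sides.

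The solutions correspond one-to-one to the satisfying inputs of $\Psi$. For a suitable $C_0$, there are at most $\delta n/(2B)$ equations.

*Step 2: Terminals and ports.* We assign an agent, its *terminal*, to each equation. The equation for $f_i$ gets agent $i$, and $x_i$ represents its unknown. An ordinary equation gets an agent $i$ that has a recorded gate (2) and no pinned input, and $x_i\oplus\sigma_0$ represents its unknown. By (R2) and Lemma 2, at least $\delta n-4k\varepsilon n\ge\delta n/2$ agents qualify. Each terminal excludes at most $B$ of them, so we can choose the terminals greedily to be scattered.

A *port* at terminal $i$ is a path $(v_0,v_1,v_2)$ with $v_0=i$. It is directed away from $i$ for an *out-port* and towards $i$ for an *in-port*.

- Each literal in the equation of $i$ gets an in-port, with $v_1$ the corresponding input of the gate or branch.
- Each occurrence of the unknown of $i$ on a right-hand side gets an out-port. These use distinct backbone out-neighbors $v_1$ that are not bad for $i$.

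In both cases $v_1$ is not bad, so the $d$ backbone arcs that continue in the direction of the port lead to children of $v_1$ in $T_i$. We choose as $v_2$ one whose subtree has no bad agent. All these choices are possible because $d\ge4$. Distinct ports at $i$ have distinct agents $v_1$, since an agent joined to $i$ in both directions is bad.

*Step 3: Wires.* Each occurrence of a literal has an out-port $(v_0,v_1,v_2)$ and an in-port $(v'_0,v'_1,v'_2)$. We join them by a *wire*

$$v_0\to v_1\to v_2\to\cdots\to v'_2\to v'_1\to v'_0 .$$

Every arc but the last will carry a recorded sign, and the corresponding relays will enforce $x_{v'_1}=x_{v_0}\oplus\sigma$, where $\sigma$ is the sum of the signs. One value of $\sigma$ delivers the required literal, allowing for the offsets in (2).

Fix recorded signs on the three port arcs that need them. This determines the total sign $\sigma'$ required between $v_2$ and $v'_2$. Sample $3L$ steps of $Q$ from $(v_2,0)$, conditioned on ending at $(v'_2,\sigma')$, and delete the idle steps. The condition has positive probability by Lemma 3, and the powers of $Q$ allow sampling in expected polynomial time. Different wires are sampled independently.

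*Step 4: The query.* Let $H$ be the abstract digraph formed by the terminals and one internally disjoint path for each wire. Let $h$ map its nodes to the corresponding agents. Write $N[a]$ for a node $a$ together with its in-neighbors in $H$. Then $h$ maps $N[a]$ injectively into $\Gamma_{h(a)}$. Say that distinct nodes $a,b$ *clash* if

$$|\Gamma_{h(a)}\cap\Gamma_{h(b)}|>|N[a]\cap N[b]|.$$

Suppose that there is no clash. Then $h$ is injective, because $|N[a]\cap N[b]|\le2$ and every $\Gamma_i$ has at least five members. Call an input of $h(a)$ *spare* if it is outside $h(N[a])$. A spare input belongs to no other $\Gamma_{h(b)}$. In particular, it is outside $h(H)$.

Inhibit exactly the agents outside $h(H)$. Give each agent in $h(H)$ the tax-free value prescribed by its relay, gate or branch. Set the tax-free values of its spare inputs as prescribed there too. For an ordinary equation with one literal, set the unused input of (2) so that its factor is 1. These settings never conflict, and the remaining ones are arbitrary.

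Conditions (1) now say exactly that each wire transmits its literal, each terminal satisfies its equation, and all other variables take their fixed values. This is the required correspondence. Lemma 4 below shows how to avoid clashes. ■

**Lemma 4. (Wiring)** *Wires without clashes can be found in expected polynomial time.*

**Proof.** We first analyze unconditioned walks. Extend each port independently by $2L$ steps of a walk in its own direction. This gives a *ray* with $\Lambda=2L+3$ nodes, indexed from 0 at the terminal. Define clashes as above in the abstract forest formed by the rays. Let $\pi(p,q)$ be the probability that a node of ray $p$ clashes with a node of ray $q$, where $q=p$ is allowed. We claim that for every $p$,

$$\sum_q\pi(p,q)\le5K^3\Lambda^2\varepsilon<1/300. \tag{3}$$

The last inequality uses $K\le3k/2$, $\Lambda\le3L$ and the choice of $\rho$.

A terminal has at most $K$ ports. Given $h(a)$, a clash confines $h(b)$ to at most $K^2$ agents, all within distance 2 of $h(a)$. Call a node *shallow* if its index is at most $2\rho+1$, and *deep* otherwise. Let $a$ lie on $p$ and $b$ on $q$.

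*Case 1: Both nodes are shallow.* If their terminals differ, their images are more than 2 apart. So suppose that both belong to terminal $i$. By the choice of ports, the shallow nodes at $i$ map injectively onto a subtree of $T_i$, and all arcs entering their images belong to $T_i$. A member $u$ of $\Gamma_{h(a)}\cap\Gamma_{h(b)}$ gives a path of one or two such arcs between $h(a)$ and $h(b)$. Paths in a tree are unique, so this path lies in the subtree and $u\in h(N[a]\cap N[b])$. There is no clash.

*Case 2: $q\ne p$ and $b$ is deep.* Fix an agent $u$ and a deep index $t$. Sum, over all out-ports, the probability that the ray is at $u$ at index $t$. By regularity, this sum is the probability that a backward walk of $t-2$ steps from $u$ ends at the agent $v_2$ of some out-port. Given the position $\rho$ steps before the end, the ports of at most one terminal are within reach. So the sum is at most $K\varepsilon$ by Lemma 2. The same holds for in-ports. Ray $p$ is independent of the others, so summing over $a$, $u$ and $t$ bounds this case by $2K^3\Lambda^2\varepsilon$.

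*Case 3: $q\ne p$, $a$ is deep and $b$ is shallow.* Condition on the other rays, and on ray $p$ up to $\rho$ steps before $a$. A clash requires the terminal of $q$ to be within distance $3\rho+3$ of the current position. At most one terminal is that close, which leaves at most $K\Lambda$ pairs $(q,b)$. Each clashes with $a$ with probability at most $K^2\varepsilon$. This case contributes at most $K^3\Lambda^2\varepsilon$.

*Case 4: $q=p$, the indices are $t'<t$, and $t$ is deep.* Pairs with $t-t'\ge\rho$ contribute at most $K^2\Lambda^2\varepsilon$ by Lemma 2. If $t-t'<\rho$ and the nodes clash, take a shared variable $u\notin h(N[a]\cap N[b])$. Consider the image of the segment from $t'$ to $t$, together with the at most two arcs from $u$ to its ends. If this graph were a tree, the argument of Case 1 would give a contradiction. So it has a cycle of length at most $\rho+1$, which contains the image of a node of index at least $\rho+2$. By Lemma 2, the ray has such a node with probability at most $\Lambda(\rho+1)\varepsilon$. This is at most $\Lambda^2\varepsilon$, since deep nodes exist in this case.

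Adding the cases proves (3).

We now compare wires with rays. By Lemma 3, each outcome of the first $2L$ steps of a conditioned walk has at most three times its unconditioned probability. The same holds for the last $2L$ steps, read backwards. Each joint outcome of the first $L$ and last $L$ steps has at most three times the probability it has for two independent unconditioned walks. After deleting idle steps, such unconditioned walks are initial parts of rays.

Any two nodes of one wire lie together in one of these three portions. Also, a clash in $H$ remains a clash in the rays, since cutting wires cannot enlarge $N[a]\cap N[b]$. Let $A_{ww'}$ be the event that a node of wire $w$ clashes with a node of wire $w'$, counting terminals and allowing $w'=w$. If $w$ has ports $p$ and $p'$, then

$$\sum_{w'}\Pr(A_{ww'})\le9\sum_q\big(\pi(p,q)+\pi(p',q)\big)<1/8 .$$

We use the following form of the theorem of Moser and Tardos [2010]. Suppose that events are determined by independent variables, and that for each event, the events sharing a variable with it (itself included) have total probability at most $1/4$. Then repeatedly resampling the variables of an occurring event reaches an outcome in which none occurs. The expected number of resamplings is at most four times the sum of all the probabilities.

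Here the variables are the wires, and each event depends on at most two of them, so the theorem applies. Every terminal lies on a wire, so the resulting outcome has no clash. ■

## 4 Goal Inference Algorithm

An *equivalence query* proposes a circuit $f'$ for an unknown function $f$. The answer either confirms that $f'=f$ or gives an input on which they differ. We use the following result.

**Proposition 1** [Bshouty *et al.*, 1996]. *There is a randomized algorithm that, given $s$, equivalence queries and an NP oracle, exactly learns any function that has a circuit of size $s$, in expected time polynomial in $s$.*

We call this algorithm the *learner*. Each of its requests is a satisfiability question about a circuit of size at most $m=s^{O(1)}$. For an NP query this is the Cook–Levin theorem. For an equivalence query the circuit is $f(z)\oplus f'(z)$, which has one $f$-gate. Theorem 1 can answer both kinds, for many agents at once. Put $M=\lfloor\delta n/(C_1Bm)\rfloor$, where $C_1$ is a large constant.

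---
**Algorithm 1:** Inference algorithm for rich goals.

1. Obtain a record using Lemma 1.
2. Partition the agents into scattered batches of size at most $M$.
3. **For** each batch $W$ and each of the at most eight branch indices **do**
   1. Start a learner for that branch of every agent in $W$.
   2. In each round, collect the next request of every unfinished learner, and answer these requests together using Theorem 1.
4. Assemble and output the effective goals.
---

**Theorem 2.** *There is an absolute constant $C$ for which the following holds. Suppose that each agent controls one variable, the network is admissible, and the goals are $\delta$-rich and have size $s\ge k$. Suppose that $n\ge(s/\delta)^C$ and that $s$ and $\delta$ are known.*

*Then Algorithm 1 can be implemented with $(s\log n/\delta)^{O(1)}$ $\{0,1\}$-taxation queries and $n^{O(1)}$ time. However the equilibria are chosen, it outputs all effective goals with probability at least $1-1/n$, and otherwise reports failure.*

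**Proof.** Since $Bm/\delta=(s\log n/\delta)^{O(1)}$, we have $M\ge1$ when $C$ is large. Greedy coloring partitions the agents into $B$ scattered sets. Splitting them gives at most $B+n/M=(s\log n/\delta)^{O(1)}$ batches.

Assume that the record is complete. In one round, let $\Psi_i$ be the circuits requested in batch $W$, with disjoint sets of inputs. Let $\Psi^{(j)}$ test whether at least $j$ of them output 1. It has size $O(m|W|)$, so Theorem 1 applies when $C_1$ is large. Binary search finds the largest satisfiable $\Psi^{(j)}$ with $O(\log n)$ taxation queries.

Because the inputs are disjoint, this $j$ is the number of satisfiable circuits $\Psi_i$. Every satisfying input of $\Psi^{(j)}$ therefore satisfies all of them. Whichever equilibrium is returned, its gate values identify these circuits and give a witness for each. All requests of the round are thus answered.

Each branch has size $O(s)$. Restart a learner whenever it exceeds twice its expected-time bound, and allow $\lceil\log_2(32n^2)\rceil$ attempts. All of the at most $8n$ learners then finish, except with probability $1/(4n)$. Each batch takes $s^{O(1)}\log n$ rounds. Together with Lemma 1, this gives the query bound.

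Finally, stop the computation at $4n$ times its polynomial expected-time bound. This fails with probability at most $1/(4n)$, and the record is incomplete with probability at most $1/(2n)$. With an incomplete record we may be unable to build a query, but Step 4 of Theorem 1 still validates every query that is built. We accept a hypothesis only after an equivalence query confirms it, so no output is wrong. ■

## 5 Games That Meet the Assumptions

In this section and the next, the network is $k$-regular and is its own backbone.

**Proposition 2. (Random networks)** *There is a constant $\alpha>0$ such that, for $40\le k\le n^\alpha$ and $n^{-\alpha}\le\delta\le1/10$, a uniformly random $k$-regular network is admissible with probability $1-o(1)$.*

**Proof.** We use switchings [McKay, 1981]. A switching replaces arcs $u\to v$ and $u'\to v'$ by $u\to v'$ and $u'\to v$. Given the first arc, at most $4k^2$ choices of the second put a loop or an existing arc among the replacements.

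For (N1), fix a set $S$ of size $j\le n/2$, and let $N_t$ count the networks with $t$ arcs leaving $S$. Switching an arc inside $S$ with an arc inside its complement raises $t$ by one. It can be reversed in at most $(t+1)^2$ ways. For $t+1\le kj/5$ and large $n$,

$$N_t\le\frac{(t+1)^2\,N_{t+1}}{(kj-t)\big(k(n-j)-t-4k^2\big)}\le\frac{j}{6n}N_{t+1}.$$

As $k\ge40$, the probability that at most $kj/10$ arcs leave $S$ is at most $2(j/6n)^{3j}$. Multiplying by $(en/j)^j$ and summing over $j$ gives $o(1)$.

For (N2), condition on the presence of a set $F$ of at most $4r+2$ arcs. Another given arc can be switched away, preserving $F$, in at least $nk-|F|-4k^2$ ways, and switched back in at most $k^2$ ways. Its conditional probability is therefore at most $2k/n$.

A ball with two cycles has two arcs outside a breadth-first tree. These arcs and the tree paths to their ends form a subgraph with $v\le4r+1$ agents and $v+1$ arcs. The expected number of such subgraphs is at most

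$$\sum_{v\le4r+1}\binom nv\binom{v^2}{v+1}(2k/n)^{v+1}\le k^{O(r)}/n.$$

This is $o(1)$ for small $\alpha$, because $k^\rho\le10^5k^4L^2$. ■

Next we perturb the goals without making them much larger. Let $\nu\le1/2$ be a power of $1/2$. For each agent, choose a uniformly random polynomial of degree below 16 over $\mathrm{GF}(2^{k+1})$. Flip $\gamma_i(x,z)$ when the first $\log_2(1/\nu)$ bits of the polynomial's value at $(x,z)$ are zero. The flips have probability $\nu$ and are 16-wise independent, and the size grows by $O(k^2)$.

**Proposition 3. (Perturbed goals)** *If $2^k\ge32kn^2/\nu^8$, then for any initial goals, the perturbed goals are $(\nu^8/4)$-rich under the uniform distribution with probability at least $1-1/n$.*

**Proof.** Fix an arc $u\to i$, another input $v$ of $i$, and a bit $\sigma$. For each setting of the other $k-2$ inputs, the perturbed goal restricts to $x_i\leftrightarrow((x_u\wedge x_v)\oplus\sigma)$ with probability at least $\nu^8$. These events are pairwise independent. By Chebyshev's inequality, at least a $\nu^8/2$ fraction of them occur, except with probability $16/(\nu^82^k)$.

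Each occurrence gives a gate and, when $x_v=1$, a relay of sign $\sigma$. A union bound over the $2kn$ choices of arc and sign shows that, with the stated probability, every agent has a noticeable gate and every arc has both signs noticeable. ■

**Corollary 1.** *There is a constant $\alpha'>0$ for which the following holds. Let $k\le s\le n^{\alpha'}$, $\nu\ge n^{-\alpha'}$ and $2^k\ge32kn^2/\nu^8$. For almost every $k$-regular network of one-variable agents, and all initial goals of size $s$, the effective goals of the perturbed game can be inferred in polynomial time with $(s/\nu)^{O(1)}$ queries. The success probability, over the perturbation and the algorithm, is $1-O(1/n)$.*

**Proof.** Combine Propositions 2 and 3 with Theorem 2, noting that $\log_2 n\le k\le s$. ■

## 6 Lower Bounds

Fix any $k$-regular network, and let each $\mu_i$ be uniform. An algorithm *solves* a class of games on this network if, for every game in the class and every choice of equilibria, it outputs the effective goals with probability at least $2/3$.

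**Theorem 3.** *The following bounds on the expected number of queries hold even when agents report whether they achieved their goals.*

1. **(Queries without equilibria)** *Let $\delta\ge k^22^{-k}$, and let $G$ be any $2\delta$-rich game with goals of size $s$. Suppose that an algorithm solves the $\delta$-rich games with goals of size $s+O(k)$ and never receives "No equilibrium" on $G$. Then it makes at least $2^k/3$ queries on $G$.*
2. **(Richness)** *Let $k\ge16$ be even and $\delta=1/(4k)$. Delete any one of (R1)–(R3). Solving the resulting class takes at least $2^{k/2}/3$ queries on some game, even for goals of size $O(k)$.*
3. **(Strategic equivalence)** *Let $G$ be $\delta$-rich with goals of size $s$, and let $Z$ be the set of inputs at which agent 1 cannot achieve its goal. An algorithm that finds the goals themselves, with probability at least $2/3$, in all $\delta$-rich games with goals of size $s+O(k)$ makes at least $|Z|/3$ queries on $G$.*

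**Proof.** We compare a game $G$ with games $G_z$ that differ from it only in $\gamma_1(\cdot,z)$ and require a different output. The change adds $O(k)$ to the size. It affects only contexts within Hamming distance 2 of $z$, so it changes each relay or gate probability by at most $k^22^{-k}$. If this is at most $\delta$, each condition that $G$ satisfies with $2\delta$ is satisfied by $G_z$ with $\delta$.

Say that a response for $G$ *exposes* $z$ if it is not a legal response to the same query for $G_z$. Let $G_z$ answer as $G$ does whenever this is legal. With the same random choices, the two runs agree until $z$ is exposed. Their outputs must differ with probability at least $1/3$, so the run on $G$ exposes each $z$ with probability at least $1/3$. An equilibrium, together with its reports, exposes at most the one $z$ that it assigns to the inputs of agent 1.

*Part 1.* For each of the $2^k$ inputs $z$, choose $G_z$ with a different effective goal. Each response exposes at most one input, and the bound follows.

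*Part 2.* We choose $G_z$ as in Part 1, using a different game $G$ for each deleted condition. Let $\mathrm{IP}(z)=z_1z_2\oplus\cdots\oplus z_{k-1}z_k$. The goal $x_i\leftrightarrow\mathrm{IP}(z)$ has a gate in every context, and it has relays of each sign for each input with probability at least $1/8$.

*Without (R1).* Give every agent this goal, but replace $x_1$ by 0 in the goals of the other agents. Then (R2) and (R3) hold with $2\delta$. Nobody responds to $x_1$, so the existence of an NE does not depend on $\gamma_1$. Thus "No equilibrium" exposes nothing.

*Without (R2).* Give agent 1 the goal $x_1\leftrightarrow\mathrm{IP}(z)$, and every other agent the goal $x_i\leftrightarrow(z_1\oplus\cdots\oplus z_k)$. Every arc has both signs with probability at least $1/8$, so (R1) and (R3) hold with $2\delta$.

For a given query, the assignments satisfying (1) for all agents other than 1 form an affine space $A$ over $\mathrm{GF}(2)$, possibly empty. Suppose that $G$ has no NE and $G_z$ has one. Then agent 1 is uninhibited, and $z$ lies in the projection $A'$ of $A$ onto its inputs. Also, $x_1=1\oplus\mathrm{IP}$ throughout $A$, so $\mathrm{IP}$ is affine on $A'$. The nondegenerate bilinear form $\mathrm{IP}(u\oplus v)\oplus\mathrm{IP}(u)\oplus\mathrm{IP}(v)$ therefore vanishes on the direction space of $A'$. Hence $\dim A'\le k/2$, and the response exposes at most $2^{k/2}$ inputs.

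*Without (R3).* Give every agent the goal $x_i\leftrightarrow[z_1+\cdots+z_k\ge k/2]$. Each arc has a relay with probability at least $1/k$, and each agent has a gate with probability at least $1/(k+1)$. So (R1) and (R2) hold with $2\delta$. The right-hand sides of (1) are monotone, and iterating them from the all-zero assignment reaches an NE. Thus "No equilibrium" never occurs.

In all three games a response exposes at most $2^{k/2}$ inputs, which proves Part 2.

*Part 3.* For $z\in Z$, obtain $G_z$ by changing both values of $\gamma_1(\cdot,z)$ from 0 to 1. No response function changes. So $G_z$ is $\delta$-rich and "No equilibrium" exposes nothing. ■

Part 1 applies in particular to algorithms that follow the coloring method of Adiga *et al.* [2020], since all their queries have equilibria. When $s$ and $1/\delta$ are polynomial in $k$ and $k\ge\log n$, the games of Theorem 2 need only $k^{O(1)}$ queries.

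## 7 Future Work

Our proofs do not cover agents with several variables, or networks in which most dependencies are mutual. It remains open whether a similar speedup holds in these settings. The degrees of our polynomials are also unlikely to be optimal. Finally, one may ask how much can be inferred when agents sometimes fail to find an equilibrium that exists.
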